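\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\sgn}{sgn}

\title{Subquadratic rates of ($T$-)asymptotic regularity of the generalized Krasnoselskii-Mann-type iteration in uniformly convex spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We show that the geometric term in the rates of Firmino and Leu\c{s}tean for the generalized Krasnoselskii-Mann-type iteration can be replaced by a term of order $o(k^2)$ in every uniformly convex normed space. For the Krasnoselskii-Mann iteration of any nonexpansive mapping with a fixed point, we get $\|x_n-Tx_n\|=o(\tau_n^{-1/2})$, where $\tau_n=\sum_{i<n}\lambda_i(1-\lambda_i)\to\infty$. This improves the order of the Cominetti-Soto-Vaisman bound. We also prove a uniform version of this estimate, which is sharp for moduli of convexity of power type.
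\end{abstract}

\section{Introduction}

Throughout, $X\ne\{0\}$ is a real normed space and $T:X\to X$ is a nonexpansive mapping whose fixed point set $Fix(T)$ is nonempty. We are concerned with the sequence
\begin{equation}\label{gKM}
x_0=x,\qquad x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n,
\end{equation}
in which $r_n\in X$, $\alpha_n,\beta_n\ge0$ and $0<\alpha_n+\beta_n\le1$. This is the \emph{generalized Krasnoselskii-Mann-type iteration} of Kanzow and Shehu \cite{KanShe17} and Zhang, Guo and Wang \cite{ZhaGuoWan21}. The choice $\alpha_n=1-\lambda_n$, $\beta_n=\lambda_n$ gives the inexact Krasnoselskii-Mann iteration, and the Krasnoselskii-Mann iteration itself if also $r_n=0$.

A function $\Phi:\N\to\N$ is a \emph{rate of $T$-asymptotic regularity} of $(x_n)$ if $\|x_n-Tx_n\|\le\frac1{k+1}$ whenever $n\ge\Phi(k)$. A \emph{rate of asymptotic regularity} is defined in the same way, using $\|x_{n+1}-x_n\|$. Extending work of Groetsch \cite{Gro72} and Kohlenbach \cite{Koh03}, Firmino and Leu\c{s}tean \cite[Theorem 4.1]{FirLeu25} obtained, for uniformly convex $X$, the rate of $T$-asymptotic regularity
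\begin{equation}\label{FL-rate}
k\mapsto\sigma_2\big(\Omega(2k+1)+\max\{\sigma_1(8M(k+1)-1),\sigma_3(8k+7)\}+1\big).
\end{equation}
Here $\sigma_1,\sigma_2,\sigma_3$ are moduli for the parameter sequences, $M$ bounds the iterates, and the geometry of $X$ enters through $\Omega$. In the refined form \cite[Proposition 4.2]{FirLeu25}, $\Omega(k)$ has order $k^2$ in Hilbert spaces and order $k^p$ in $L_p$ for $p>2$.

Quadratic rates are in fact available in all normed spaces. Settling a conjecture of Baillon and Bruck \cite{BaiBru96}, Cominetti, Soto and Vaisman \cite{ComSotVai14} proved that the Krasnoselskii-Mann iteration satisfies
\begin{equation}\label{CSV}
\|x_n-Tx_n\|\le\frac{2\|x-z\|}{\sqrt{\pi\tau_n}},\qquad\text{where } z\in Fix(T),\quad \tau_n=\sum_{i<n}\lambda_i(1-\lambda_i).
\end{equation}
Bravo, Cominetti and Pavez-Sign\'e \cite{BraComPav19} extended this bound to inexact iterations.

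The better order $o(\tau_n^{-1/2})$ is known in Hilbert spaces; see Davis and Yin \cite{DavYin16}, Matsushita \cite{Mat17} and, for iterations with errors, Combettes and Madariaga \cite{ComMad26}. It comes from the convergence of $\sum_n\lambda_n(1-\lambda_n)\|x_n-Tx_n\|^2$, and this argument needs a quadratic modulus of convexity. In $L_p$ with $p>2$ it yields only $o(\tau_n^{-1/p})$, which is weaker than \eqref{CSV}. One also gets $o(\tau_n^{-1/2})$ by restarting \eqref{CSV} if $(x_n)$ converges in norm, but norm convergence can fail for nonlinear $T$ \cite{GenLin75}. As far as we know, $O(\tau_n^{-1/2})$ has remained the best order for nonlinear mappings in general uniformly convex spaces, and even in $L_p$ for $p>2$.

In this paper we prove that uniform convexity always improves this order. The main result is Theorem~\ref{thm-ineq}. For the Krasnoselskii-Mann iteration it says that, if $\tau_n-\tau_m\ge1$ and $x_m\neq z$, then
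\[
\|x_n-Tx_n\|\le\frac{10\|x_m-z\|}{\sqrt{\tau_n-\tau_m}}\;\omega\left(1-\frac{\|x_n-z\|}{\|x_m-z\|}\right),
\]
where $\omega$ is the inverse of the modulus of convexity of $X$. In uniformly convex spaces this has the following consequences.
\begin{enumerate}
\item Under the hypotheses of \cite[Theorem 4.1]{FirLeu25}, the rate \eqref{FL-rate} is valid with $\Omega$ replaced by a function $\Omega^*(k)=o(k^2)$.
\item The residuals of \eqref{gKM} are $o(\tau_n^{-1/2})$ under a mild decay condition on the perturbations, which is void for the Krasnoselskii-Mann iteration.
\item For a modulus of convexity $c\varepsilon^p$, the Krasnoselskii-Mann iteration satisfies the uniform bound
\[
\sum_{n=0}^\infty\lambda_n(1-\lambda_n)\,\tau_n^{p/2-1}\|x_n-Tx_n\|^p\le\frac3c\,(15\|x-z\|)^p.
\]
\end{enumerate}
The function $\Omega^*$ depends on the orbit. We show in Section~\ref{sec-examples} that this dependence cannot be avoided, and that the exponent $p$ and the function $\omega$ are optimal. We have not tried to optimize numerical constants.

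The proof uses the recursive estimates of \cite{BaiBru96,ComSotVai14,BraComPav19}. The new step is to apply them to a quantity other than the distance: the least radius of a ball that contains two given points and lies inside a fixed ball centered at $z$.

\medskip

Notations: $\N=\{0,1,\ldots\}$ and $\N^*=\{1,2,\ldots\}$. For indices, $[m,n]$ is the set of integers $i$ with $m\le i\le n$. Empty sums are $0$.

\section{The generalized iteration and its exact counterpart}

For $n\in\N$, put
\[
\delta_n=1-\alpha_n-\beta_n,\quad\lambda_n=\frac{\beta_n}{\alpha_n+\beta_n},\quad\gamma_n=\lambda_n(1-\lambda_n),\quad t_n=\sum_{i<n}\lambda_i,\quad\tau_n=\sum_{i<n}\gamma_i.
\]
Then $\frac{\alpha_n\beta_n}{\alpha_n+\beta_n}\le\gamma_n\le\frac14$, and \eqref{gKM} takes the form
\begin{equation}\label{inexact}
x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n+e_n,\qquad e_n=r_n-\delta_n\big((1-\lambda_n)x_n+\lambda_nTx_n\big).
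\end{equation}
Let $(\mu_n)$ be any sequence with $\mu_n\ge\|e_n\|$. Write $\kappa(s)=\max\{1,s\}^{-1/2}$ and, for $m\le n$,
\[
E_{m,n}=\sum_{i=m}^{n-1}\mu_i,\qquad F_{m,n}=\sum_{i=m}^{n-1}\mu_i\,\kappa(\tau_n-\tau_{i+1}).
\]
Given $m\in\N$, we compare $(x_k)_{k\ge m}$ with the exact iteration
\begin{equation}\label{exact}
y_m=x_m,\qquad y_{k+1}=(1-\lambda_k)y_k+\lambda_kTy_k.
\end{equation}
The next lemma collects standard facts about it.

\begin{lemma}\label{lem-basic}
Let $z\in Fix(T)$, $k\ge m$ and $g_k=\|y_k-z\|-\left\|\frac12(y_k+Ty_k)-z\right\|$. Then $g_k\ge0$ and
\begin{align}
\|x_k-y_k\|&\le E_{m,k},\label{shadow}\\
\|y_{k+1}-Ty_{k+1}\|&\le\|y_k-Ty_k\|,\label{res-mon}\\
\|y_{k+1}-z\|&\le\|y_k-z\|-2\gamma_kg_k.\label{fejer}
\end{align}
\end{lemma}
\begin{proof}
Each mapping $(1-\lambda_k)I+\lambda_kT$ is nonexpansive, so \eqref{shadow} follows by induction. Next,
\[
\|y_{k+1}-Ty_{k+1}\|\le\|y_{k+1}-Ty_k\|+\|y_k-y_{k+1}\|=\|y_k-Ty_k\|.
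\]
Finally, $\|Ty_k-z\|\le\|y_k-z\|$. This gives $g_k\ge0$, and it gives \eqref{fejer} because $y_{k+1}$ is the convex combination $(1-\lambda_k)^2y_k+\lambda_k^2Ty_k+2\gamma_k\cdot\frac12(y_k+Ty_k)$.
\end{proof}

\subsection{Two geometric lemmas}

For $\theta\ge0$, define
\[
\omega(\theta)=\sup\left\{\|u-v\| : \|u\|\le1,\ \|v\|\le1,\ \left\|\tfrac12(u+v)\right\|\ge1-\theta\right\}.
\]
The function $\omega$ is nondecreasing with values in $[0,2]$, and $X$ is uniformly convex exactly when $\omega(\theta)\to0$ as $\theta\to0$. A \emph{modulus of uniform convexity} is a function $\eta:(0,2]\to(0,1]$ such that $\|\frac12(u+v)\|\le1-\eta(\varepsilon)$ whenever $\|u\|,\|v\|\le1$ and $\|u-v\|\ge\varepsilon$. For such a function,
\begin{equation}\label{omega-eta}
\omega(\theta)>\varepsilon\quad\text{implies}\quad\theta\ge\eta(\varepsilon).
\end{equation}
In particular, $\omega(\theta)^p\le\theta/c$ if $\eta(\varepsilon)=c\varepsilon^p$. By Clarkson's inequality \cite{Cla36}, real and complex $L_p$ spaces with $2\le p<\infty$ have such a modulus, with $c=1/(p2^p)$.

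\begin{lemma}\label{lem-scale}
Let $N>0$, $0\le R\le N$ and $\Delta\ge0$. If $\|u\|,\|v\|\le R$ and $\|\frac12(u+v)\|\ge R-\Delta$, then $\|u-v\|\le N\omega(\Delta/N)$.
\end{lemma}
\begin{proof}
Choose a unit vector $e$ with $u+v=\|u+v\|e$. The vectors $(u+(N-R)e)/N$ and $(v+(N-R)e)/N$ lie in the unit ball, and their midpoint has norm at least $1-\Delta/N$.
\end{proof}

Fix $z\in Fix(T)$ and $R>0$. The closed ball $B$ with center $z$ and radius $R$ is invariant under $T$. For $u,v\in B$, let $\rho(u,v)$ be the infimum of all $q\ge0$ for which some $w\in X$ satisfies
\begin{equation}\label{def-rho}
\|w-z\|+q\le R,\qquad\|u-w\|\le q,\qquad\|v-w\|\le q.
\end{equation}
The following lemma is the key to our results. Its first three parts say that $\rho$ has those properties of the distance on which the proof of \eqref{CSV} relies. The last part says that, close to the boundary of $B$, a rough bound on $\rho$ forces a small distance.

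\begin{lemma}\label{lem-rho}
Let $u,v\in B$.
\begin{enumerate}
\item[(i)] $\rho(u,u)=0$ and $\rho(u,v)\le R$.
\item[(ii)] $\rho$ is convex on $B\times B$.
\item[(iii)] $\rho(Tu,Tv)\le\rho(u,v)$.
\item[(iv)] Let $N\ge R$ and $\Delta\ge0$. If $\|u-z\|,\|v-z\|\ge R-\Delta$ and $\rho(u,v)<R/2$, then $\|u-v\|\le N\omega(\Delta/N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $(w,q)=(u,0)$ and $(w,q)=(z,R)$, respectively.

(ii) The quadruples $(u,v,w,q)$ satisfying \eqref{def-rho} form a convex set.

(iii) If $(u,v,w,q)$ satisfies \eqref{def-rho}, then so does $(Tu,Tv,Tw,q)$, since $Tz=z$.

(iv) After a translation, $z=0$. Choose $w$ and $q<R/2$ as in \eqref{def-rho}. Put $\nu=\frac{R}{2(R-q)}\in(0,1)$ and $w'=\nu w$. Then $\|w'\|\le R/2$ and
\[
\|u-w'\|\le\nu\|u-w\|+(1-\nu)\|u\|\le R-\nu(R-q)=R/2.
\]
Hence $2w'$ and $2(u-w')$ have norm at most $R$, and their midpoint is $u$. Lemma~\ref{lem-scale} gives $\|2u-4w'\|\le N\omega(\Delta/N)$, that is, $\|u-2w'\|\le\frac12N\omega(\Delta/N)$. The same holds for $v$ with the same $w'$, and the triangle inequality finishes the proof.
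\end{proof}

\section{Quantitative lemmas and hypotheses}

Consider a series $\sum_na_n$ with nonnegative terms. A function $\sigma:\N\to\N$ is a \emph{Cauchy modulus} of the series if $\sum_{i>\sigma(k)}a_i\le\frac1{k+1}$ for all $k$. It is a \emph{rate of divergence} if $\sum_{i\le\sigma(k)}a_i\ge k$ for all $k$. These notions agree with those of \cite{FirLeu25}.

\subsection{A quantitative lemma on double sequences}

For $L=0$, the next lemma is a version of the estimates in \cite{ComSotVai14,BraComPav19}, with a simpler proof and a worse constant. The use of sums of Bernoulli variables comes from \cite{ComSotVai14}. We need to allow linear growth in the boundary condition.

\begin{lemma}\label{lem-double}
Let $m\le n$ and $K,L\ge0$. Suppose that real numbers $d(i,j)$, $a(i,j)$, given for $m\le i\le j\le n$, satisfy
\begin{align}
d(i,i)&=0,\qquad a(m,j)\le K+L(t_j-t_m+1),\label{bdry}\\
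d(i,j+1)&\le(1-\lambda_j)d(i,j)+\lambda_ja(i,j)+\mu_j&&(i\le j<n),\label{rec-d}\\
a(i+1,j)&\le(1-\lambda_i)a(i,j)+\lambda_id(i,j)+\mu_i&&(i<j\le n).\label{rec-a}
\end{align}
\begin{enumerate}
\item[(i)] We have $a(n,n)\le K\kappa(\tau_n-\tau_m)+L+2F_{m,n}$.
\item[(ii)] If $L=0$ and all $\mu_i$ vanish, then $d(i,j)\le K\dfrac{t_j-t_i}{\sqrt{\tau_i-\tau_m}}$ whenever $\tau_i>\tau_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi_k,\xi'_k$ $(k\in\N)$ be independent $\{0,1\}$-valued random variables with $\E\xi_k=\E\xi'_k=\lambda_k$. For $l\le i\le j$, and with $\sgn0=0$, put
\[
Z^l_{i,j}=\sum_{k=l}^{j-1}\xi_k-\sum_{k=l}^{i-1}\xi'_k,\qquad D_l(i,j)=\E\sgn Z^l_{i,j},\qquad A_l(i,j)=\E\sgn(Z^l_{i,j}+1).
\]
Conditioning on $\xi_j$, respectively on $\xi'_i$, shows that the pair $(D_l,A_l)$ satisfies \eqref{rec-d} and \eqref{rec-a} with equality and with $\mu=0$. Also $D_l(i,i)=0$ by symmetry, and $A_l(l,j)=1$.

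We claim that
\begin{equation}\label{kernel}
A_l(i,i)\le\kappa(\tau_i-\tau_l),\qquad\text{and}\qquad D_l(i,j)\le\frac{t_j-t_i}{\sqrt{\tau_i-\tau_l}}\quad\text{if }\tau_i>\tau_l.
\end{equation}
As $A_l\le1$, we may assume that $s=\tau_i-\tau_l>0$. For $|\phi|\le\pi$, the characteristic function of $Z=Z^l_{i,i}$ satisfies
\[
0\le\prod_{k=l}^{i-1}\big(1-4\gamma_k\sin^2(\phi/2)\big)\le\exp(-4s\phi^2/\pi^2).
\]
By Fourier inversion, $Z$ takes each integer value with probability at most $\frac{\sqrt\pi}{4\sqrt s}\le\frac1{2\sqrt s}$. For an integer $q$, the difference $\sgn(q+1)-\sgn q$ is $1$ if $q\in\{-1,0\}$ and $0$ otherwise. Since $\E\sgn Z=0$, it follows that $\E\sgn(Z+h)\le h/\sqrt s$ for all $h\in\N$. The case $h=1$ gives the first inequality in \eqref{kernel}. For the second, condition on $\sum_{k=i}^{j-1}\xi_k$, which is independent of $Z$ and has mean $t_j-t_i$.

By direct substitution, the pair $(t_j-t_i,\ t_j-t_i+1)$ also satisfies \eqref{rec-d} and \eqref{rec-a} with equality and with $\mu=0$. For $k\in[m,n-1]$, define the pair
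\[
G_k(i,j)=\begin{cases}(0,0)&\text{if }j\le k,\\ (1,1)&\text{if }i\le k<j,\\ 2\big(D_{k+1}(i,j),A_{k+1}(i,j)\big)&\text{if }k<i.\end{cases}
\]
It satisfies \eqref{rec-d} and \eqref{rec-a} with equality when $\mu$ is the indicator function of $\{k\}$. Indeed, the equations with $\mu=0$ hold inside each of the three regions. One passes between regions only for $j=k$ in \eqref{rec-d}, which reads $1=0+1$, and for $i=k$ in \eqref{rec-a}, which reads $2=1+1$.

Consequently
\[
(\bar d,\bar a)(i,j)=K\big(D_m(i,j),A_m(i,j)\big)+L\,(t_j-t_i,\ t_j-t_i+1)+\sum_{k=m}^{n-1}\mu_kG_k(i,j)
\]
satisfies \eqref{rec-d} and \eqref{rec-a} with equality, while $\bar d(i,i)=0$ and $\bar a(m,j)\ge a(m,j)$. Induction on $i+j$ gives $d\le\bar d$ and $a\le\bar a$. Both assertions now follow from \eqref{kernel}.
\end{proof}

\subsection{Hypotheses on the parameter sequences}\label{sec-hyp}

We work with the three conditions of \cite{FirLeu25}:
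\begin{enumerate}
\item[(C1)] $\sum_n\delta_n$ has a Cauchy modulus $\sigma_1$;
\item[(C2)] $\sum_n\frac{\alpha_n\beta_n}{\alpha_n+\beta_n}$ has a rate of divergence $\sigma_2$;
\item[(C3)] $\sum_n\|r_n\|$ has a Cauchy modulus $\sigma_3$.
\end{enumerate}
Whenever they are assumed, we fix $z\in Fix(T)$ and use the same constants as in that paper. Thus $M_{\alpha,\beta},M_r\in\N$ are upper bounds for $\sum_n\delta_n$ and $\sum_n\|r_n\|$, and $b,M_0,M\in\N^*$ satisfy
\[
b\ge\max\{\|x-z\|,\|z\|\},\qquad M_0=b+M_{\alpha,\beta}b+M_r,\qquad M=M_0+b.
\]
We then take
\[
\mu_n=M\delta_n+\|r_n\|,\qquad V_n=\|x_n-z\|+\sum_{i\ge n}\mu_i,
\]
and we abbreviate $\chi(k)=\max\{\sigma_1(8M(k+1)-1),\sigma_3(8k+7)\}+1$.

\begin{lemma}\label{lem-hyp}
Assume (C1), (C2), (C3).
\begin{enumerate}
\item[(i)] $\|x_n-z\|\le M_0$ and $\|e_n\|\le\mu_n$ for all $n$.
\item[(ii)] $(V_n)$ is nonincreasing, so it has a limit $V_\infty\ge0$. Moreover, $V_0\le b+MM_{\alpha,\beta}+M_r$.
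\item[(iii)] $\sum_{i\ge\chi(k)}\mu_i\le\frac1{4(k+1)}$ for all $k$.
\item[(iv)] If $P\in\N$, $m\in\N^*$ and $n\ge\sigma_2(P+m)$, then $\tau_n-\tau_m>P$. In particular, $n>m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{gKM}, $\|x_{n+1}-z\|\le\|x_n-z\|+\delta_n\|z\|+\|r_n\|$. Hence $\|x_n-z\|\le M_0$ and $\|x_n\|,\|Tx_n\|\le M$, which gives (i). By \eqref{inexact}, $\|x_{n+1}-z\|\le\|x_n-z\|+\mu_n$, which gives (ii). The sum in (iii) is at most $\frac{M}{8M(k+1)}+\frac1{8(k+1)}$. For (iv), note that $\tau_n\ge\tau_{n+1}-\frac14\ge P+m-\frac14$ and $\tau_m\le\frac m4$.
\end{proof}

\section{Main results}

Our main result bounds the residual by the decrease of the distance to a fixed point. It needs no summability assumption and holds in every normed space.

\begin{theorem}\label{thm-ineq}
Let $(x_n)$ be given by \eqref{gKM} and let $z\in Fix(T)$. Suppose that $\tau_n-\tau_m\ge1$ and that $N>0$ satisfies $N\ge\|x_m-z\|$. Then $\Delta=\|x_m-z\|-\|x_n-z\|+E_{m,n}$ is nonnegative and
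\begin{equation}\label{main-ineq}
\|x_n-Tx_n\|\le\frac{10N}{\sqrt{\tau_n-\tau_m}}\;\omega\left(\frac\Delta N\right)+\min\{2E_{m,n},\,6F_{m,n}\}.
\end{equation}
\end{theorem}

Under (C1), (C2), (C3) we have $\Delta=V_m-V_n$, which tends to $0$ as $m\to\infty$. This leads to the following improvement of \cite[Theorem 4.1]{FirLeu25}.

\begin{theorem}\label{thm-rates}
Assume (C1), (C2), (C3). Put $w_k=\omega\big((V_k-V_\infty)/M_0\big)$ and
\[
\Omega^*(k)=\min\Big\{4M_0^2(k+1)^2,\ \big\lceil100M_0^2w_k^2(k+1)^2\big\rceil+k+1\Big\}.
\]
Then
\[
\Phi(k)=\sigma_2\big(\Omega^*(2k+1)+\chi(k)\big)\qquad\text{and}\qquad\Psi(k)=\Phi(2k+1)
\]
are, respectively, a rate of $T$-asymptotic regularity and a rate of asymptotic regularity of $(x_n)$. If $X$ is uniformly convex, then $\Omega^*(k)=o(k^2)$.
\end{theorem}

The first term of the minimum is uniform, and a quadratic term of this kind can also be derived from \cite{BraComPav19}. The new part is the second term, which depends on the orbit through $w_k$. The next theorem shows that the gain is nevertheless uniform when it is measured over dyadic scales. Under (C2) we have $\tau_n\to\infty$, and for $\tau_n>2$ we put
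\[
h(n)=\max\{m:\tau_m\le\tau_n/2\},\qquad F_n=F_{h(n),n}.
\]

\begin{theorem}\label{thm-scales}
Assume (C1), (C2), (C3), let $\eta$ be a modulus of uniform convexity of $X$, and let $N>0$ satisfy $N\ge V_0$. There are numbers $c_j\in[0,2]$, $j\in\N^*$, such that
\begin{equation}\label{scales}
\|x_n-Tx_n\|\le\frac{15Nc_j}{\sqrt{\tau_n}}+6F_n\qquad\text{whenever }2^j<\tau_n\le2^{j+1},
\end{equation}
and such that the following hold:
\begin{enumerate}
\item[(i)] for every $\varepsilon\in(0,2]$, at most $2/\eta(\varepsilon)$ indices $j$ satisfy $c_j>\varepsilon$;
\item[(ii)] if $\eta(\varepsilon)=c\varepsilon^p$, then $\sum_jc_j^p\le2/c$.
\end{enumerate}
\end{theorem}

We prove these three theorems in Section~\ref{sec-proofs}. First we derive two corollaries.

\begin{corollary}\label{cor-little-o}
Let $X$ be uniformly convex and assume (C1), (C2), (C3). Suppose also that one of the following holds:
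\begin{enumerate}
\item[(a)] there is $C>0$ with $\tau_{n+1}\mu_n\le C\gamma_n$ for all large $n$;
\item[(b)] $\sum_n\sqrt{\tau_{n+1}}\,\mu_n<\infty$.
\end{enumerate}
Then $\|x_n-Tx_n\|=o(\tau_n^{-1/2})$ and $\|x_{n+1}-x_n\|=o(\tau_n^{-1/2})$.
\end{corollary}
\begin{proof}
In both cases $\sqrt{\tau_n}\,\mu_n\to0$, and $\|x_{n+1}-x_n\|\le\|x_n-Tx_n\|+\mu_n$ by \eqref{inexact}. Since $c_j\to0$ by Theorem~\ref{thm-scales}(i), it suffices to show that $\sqrt{\tau_n}F_n\to0$. Note that $h(n)\to\infty$ and that $\tau_{i+1}>\tau_n/2$ for $i\ge h(n)$.

In case (b), $\sqrt{\tau_n}F_n\le\sqrt2\sum_{i\ge h(n)}\sqrt{\tau_{i+1}}\,\mu_i\to0$.

Consider case (a). If $i<n$ and $\tau_i\le u<\tau_{i+1}$, then $\tau_n-u\le\frac54\max\{1,\tau_n-\tau_{i+1}\}$. Therefore
\[
\sum_{i<n}\gamma_i\,\kappa(\tau_n-\tau_{i+1})^{3/2}\le\frac54\int_0^{\tau_n}(\tau_n-u)^{-3/4}\,du=5\tau_n^{1/4}.
\]
For large $n$ and $i\ge h(n)$ we have $\mu_i\le2C\gamma_i/\tau_n$. H\"older's inequality gives
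\[
F_n\le E_{h(n),n}^{1/3}\Bigg(\sum_{i=h(n)}^{n-1}\mu_i\,\kappa(\tau_n-\tau_{i+1})^{3/2}\Bigg)^{2/3}\le E_{h(n),n}^{1/3}\,(10C)^{2/3}\,\tau_n^{-1/2}.
\]
Finally, $E_{h(n),n}\to0$ because $\sum_i\mu_i<\infty$.
\end{proof}

In Hilbert spaces, case (a) is essentially contained in \cite[Theorem 3.6]{ComMad26}.

\begin{corollary}\label{cor-KM}
Let $X$ be uniformly convex, $z\in Fix(T)$, and $x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n$, where $\lambda_n\in[0,1]$ and $\tau_n\to\infty$. Then $\|x_n-Tx_n\|=o(\tau_n^{-1/2})$. If $X$ has the modulus $\eta(\varepsilon)=c\varepsilon^p$ with $p\ge2$, then
\begin{equation}\label{LPS}
\sum_{n=0}^\infty\lambda_n(1-\lambda_n)\,\tau_n^{p/2-1}\|x_n-Tx_n\|^p\le\frac3c\,(15\|x-z\|)^p.
\end{equation}
\end{corollary}
\begin{proof}
Here $\mu_n=0$, so the first assertion follows from Corollary~\ref{cor-little-o}. For the second we may assume that $N=\|x-z\|>0$. For $j\ge1$, the sum of $\gamma_n/\tau_n$ over all $n$ with $2^j<\tau_n\le2^{j+1}$ is at most $(2^j+\frac14)2^{-j}\le\frac98$. By Theorem~\ref{thm-scales}, the terms with $\tau_n>2$ therefore contribute at most $\frac98\cdot\frac2c(15N)^p$. As $\|x_n-Tx_n\|\le2N$, the other terms contribute at most $\frac94\,2^{p/2-1}(2N)^p\le\frac98(3N)^p$. Since $\eta(2)\le1$ forces $c\le\frac14$, we obtain \eqref{LPS}.
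\end{proof}

Groetsch's argument gives the convergence of the series in \eqref{LPS} without the weight $\tau_n^{p/2-1}$. For linear $T$ and constant $\lambda_n$, the weighted series is a discrete Littlewood-Paley-Stein functional; see \cite{Xu18} for related linear inequalities in uniformly convex spaces.

Corollary~\ref{cor-KM} also holds for a nonexpansive self-mapping of a convex set $C\subseteq X$ that has a fixed point. The only change in the proof is that $u,v,w$ in \eqref{def-rho} are taken in $C$.

\section{Examples}\label{sec-examples}

We apply the results to concrete parameters and then show in what sense they are optimal.

\subsection{Example 1}

Suppose that $\alpha_n,\beta_n\ge a>0$ for all $n$. Then $a^2n\le\tau_n\le n/4$, and (C2) holds with $\sigma_2(k)=\lceil a^{-2}\rceil k$.

\begin{proposition}
Let $X$ be uniformly convex. If the sequence $(\delta_n+\|r_n\|)$ is summable and of order $O(1/n)$, then $\|x_n-Tx_n\|$ and $\|x_{n+1}-x_n\|$ are $o(n^{-1/2})$.
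\end{proposition}
\begin{proof}
Since $\gamma_n\ge a^2$ and $(\tau_{n+1}\mu_n)$ is bounded, Corollary~\ref{cor-little-o}(a) applies.
\end{proof}

Both examples of \cite[Section 5]{FirLeu25} are of this kind, with $\delta_n+\|r_n\|\le C/(n+1)^2$ for some $C\in\N^*$. One can then take $\sigma_1(k)=\sigma_3(k)=C(k+1)$, and Theorem~\ref{thm-rates} gives
\[
\Phi(k)=\lceil a^{-2}\rceil\big(\Omega^*(2k+1)+8CM(k+1)+1\big).
\]
This is $o(k^2)$ in every uniformly convex space.

\subsection{Example 2}

Let $2\le p<\infty$ and let $X$ be the complex space $\ell_p(\N^*)$, regarded as a real space. Consider the Krasnoselskii-Mann iteration with any parameters $\lambda_n\in[0,1]$ such that $\tau_n\to\infty$. Theorem~\ref{thm-scales}(ii) has the following converse.

\begin{proposition}\label{prop-sharp}
There is a linear isometry $T$ of $X$ such that, for every starting point $x=(a_j)\in X$ and every $j\in\N^*$,
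\[
\|x_n-Tx_n\|\ge\frac{|a_j|}{3\sqrt{\tau_n}}\qquad\text{whenever }2^j<\tau_n\le2^{j+1}.
\]
\end{proposition}
\begin{proof}
Let $T$ multiply the $j$-th coordinate by a complex number $\zeta_j$ with $|\zeta_j|=1$ and $|1-\zeta_j|^2=2^{-j-2}$. Then $|1-\lambda_i+\lambda_i\zeta_j|^2=1-\gamma_i2^{-j-2}$. Put $u=\tau_n2^{-j-2}\in(\frac14,\frac12]$. Keeping only the $j$-th coordinate, we get
\[
\tau_n\|x_n-Tx_n\|^2\ge|a_j|^2\,u\prod_{i<n}(1-\gamma_i2^{-j-2})\ge|a_j|^2\,u(1-u)\ge\tfrac3{16}|a_j|^2.\qedhere
\]
\end{proof}

Thus, in this space, the sequence $(c_j)$ in \eqref{scales} can always be chosen $p$-summable, and it can be forced to dominate a multiple of any given $p$-summable sequence. In particular, the exponent $p$ cannot be lowered, and the decay of $\sqrt{\tau_n}\|x_n-Tx_n\|$ can be arbitrarily slow along a subsequence.

If $x$ is the $j$-th unit vector, then $\sqrt{\tau_n}\|x_n-Tx_n\|\ge\frac13$ on the $j$-th scale, while $b=1$. Taking $\lambda_n=\frac12$, we see that no function of order $o(k^2)$ can replace $\Omega^*$ for all orbits with the same bound $b$, even in a Hilbert space.

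\subsection{Example 3}

Uniform convexity cannot be dropped from Corollary~\ref{cor-KM}. For the right shift on $\ell_1$, with $x=(1,0,0,\ldots)$ and $\lambda_n=\frac12$, one has $\|x_n-Tx_n\|=2^{1-n}\binom n{\lfloor n/2\rfloor}\sim\sqrt{8/(\pi n)}$; see \cite[Section 2.4]{ComSotVai14}. Moreover, $\omega$ is essentially the best function in Theorem~\ref{thm-ineq} for each individual space.

\begin{proposition}
Suppose that Theorem~\ref{thm-ineq} holds in $X$ with a nondecreasing function $\tilde\omega$ in place of $\omega$. Then $\omega(\theta)\le320\,\tilde\omega(2\theta)+2\theta$ for $0<\theta<\frac12$. In particular, $\tilde\omega$ can be chosen with limit $0$ at $0$ if and only if $X$ is uniformly convex.
\end{proposition}
\begin{proof}
Let $\|u\|,\|v\|\le1$ and suppose that $w=\frac12(u+v)$ has norm at least $1-\theta$. Choose a functional $f$ of norm $1$ with $f(w)=\|w\|$, and let $T$ be the projection $Ty=f(y)w/\|w\|$. Both $f(u)$ and $f(v)$ lie between $1-2\theta$ and $1$, so $\|Tu-w\|=\frac12|f(u)-f(v)|\le\theta$.

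The Krasnoselskii-Mann iteration with $x=u$ and $\lambda_n=\frac12$ is $x_n=Tu+2^{-n}(u-Tu)$. We have $\tau_4=1$, $\|x_4\|\ge f(x_4)=f(u)\ge1-2\theta$, and
\[
\|x_4-Tx_4\|=\tfrac1{16}\|u-Tu\|\ge\tfrac1{32}(\|u-v\|-2\theta).
\]
Apply \eqref{main-ineq} with $z=0$, $m=0$, $n=4$, $N=1$, and take the supremum over $u,v$.
\end{proof}

\section{Proofs of the main results}\label{sec-proofs}

\subsection{Distances between exact iterates}

Let $z,m,n,N,\Delta$ be as in Theorem~\ref{thm-ineq}, and let $(y_k)$ be given by \eqref{exact}. Put $R=\|x_m-z\|$ and $s=\tau_n-\tau_m\ge1$. By Lemma~\ref{lem-basic},
\begin{equation}\label{shell}
R-\Delta=\|x_n-z\|-E_{m,n}\le\|y_n-z\|\le\|y_k-z\|\le R\qquad\text{for }k\in[m,n].
\end{equation}
In particular $\Delta\ge0$, and we may define $W=N\omega(\Delta/N)$. Let $l$ be the least index with $\tau_l-\tau_m\ge s/2$. Then $m<l\le n$ and, since $\gamma_{l-1}\le\frac14\le\frac s4$,
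\begin{equation}\label{second-half}
\tau_n-\tau_l\ge s/4.
\end{equation}

\begin{lemma}\label{lem-close}
Let $l\le i\le j\le n$.
\begin{enumerate}
\item[(i)] $\|y_j-Ty_j\|\le W$.
\item[(ii)] If $t_j-t_i\le\sqrt s/3$, then $\|y_i-y_j\|\le W$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $R=0$, then all $y_k$ equal $z$ and there is nothing to prove. Let $R>0$.

(i) This is Groetsch's argument. By \eqref{fejer} and \eqref{shell}, $\sum_{k=m}^{l-1}2\gamma_kg_k\le\Delta$, whereas $\sum_{k=m}^{l-1}2\gamma_k\ge s\ge1$. So $g_k\le\Delta$ for some $k\in[m,l-1]$. Lemma~\ref{lem-scale}, applied to $y_k-z$ and $Ty_k-z$ with radius $\|y_k-z\|$, gives $\|y_k-Ty_k\|\le W$. Now use \eqref{res-mon}.

(ii) Let $\rho$ be defined by \eqref{def-rho} on the ball $B$ with center $z$ and radius $R$. This ball contains all $y_k$ and $Ty_k$. For $m\le i'\le j'\le n$, put
\[
d(i',j')=\rho(y_{i'},y_{j'}),\qquad a(i',j')=\rho(y_{i'},Ty_{j'}).
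\]
We check the hypotheses of Lemma~\ref{lem-double} with $K=R$, $L=0$ and $\mu=0$. Condition \eqref{bdry} is Lemma~\ref{lem-rho}(i). Convexity of $\rho$ in its second variable gives \eqref{rec-d}. Convexity in the first variable gives
\[
a(i'+1,j')\le(1-\lambda_{i'})a(i',j')+\lambda_{i'}\rho(Ty_{i'},Ty_{j'}),
\]
and \eqref{rec-a} follows by Lemma~\ref{lem-rho}(iii). Since $\tau_i-\tau_m\ge s/2$, Lemma~\ref{lem-double}(ii) yields
\[
\rho(y_i,y_j)\le R\,\frac{\sqrt s/3}{\sqrt{s/2}}=\frac{\sqrt2}3R<\frac R2.
\]
The conclusion follows from \eqref{shell} and Lemma~\ref{lem-rho}(iv).
\end{proof}

\begin{proposition}\label{prop-growth}
There are $K,L\ge0$ such that $\dfrac{2K}{\sqrt s}+L\le\dfrac{10W}{\sqrt s}$ and
\[
\|y_l-Ty_j\|\le K+L(t_j-t_l+1)\qquad\text{for all }j\in[l,n].
\]
\end{proposition}
\begin{proof}
Suppose first that $s\le100$. By Lemma~\ref{lem-close}(i),
\[
\|y_l-Ty_j\|\le\sum_{k=l}^{j-1}\lambda_k\|y_k-Ty_k\|+\|y_j-Ty_j\|\le W(t_j-t_l+1).
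\]
So we can take $K=0$ and $L=W$.

Now let $s>100$ and $H=\sqrt s/3$. Then $H-1\ge\sqrt s/5>0$. Fix $j\in[l,n]$ and put $i_0=l$. As long as $i_\nu<j$, let $i_{\nu+1}$ be the largest $i\le j$ with $t_i-t_{i_\nu}\le H$. Since every $\lambda_k\le1<H$, these indices increase strictly until they reach $j$. In every step except possibly the last, maximality gives $t_{i_{\nu+1}}-t_{i_\nu}>H-1$. Hence there are at most $1+5(t_j-t_l)/\sqrt s$ steps. Applying Lemma~\ref{lem-close}(ii) to each step and Lemma~\ref{lem-close}(i) to $y_j$, we get
\[
\|y_l-Ty_j\|\le2W+\frac{5W}{\sqrt s}(t_j-t_l).
\]
So we can take $K=2W$ and $L=5W/\sqrt s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-ineq}}

By \eqref{inexact} and the nonexpansiveness of $T$, the numbers
\begin{equation}\label{norm-array}
d(i,j)=\|x_i-x_j\|,\qquad a(i,j)=\|x_i-Tx_j\|
\end{equation}
satisfy \eqref{rec-d} and \eqref{rec-a}. Let $K,L$ be given by Proposition~\ref{prop-growth}. By \eqref{shadow},
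\[
a(l,j)\le K+2E_{m,n}+L(t_j-t_l+1)\qquad\text{for }j\in[l,n].
\]
Apply Lemma~\ref{lem-double}(i) on $[l,n]$. By \eqref{second-half}, $\kappa(\tau_n-\tau_l)\le2/\sqrt s$, so
\begin{equation}\label{last-step}
\|x_n-Tx_n\|\le\frac{2(K+2E_{m,n})}{\sqrt s}+L+2F_{l,n}\le\frac{10W}{\sqrt s}+\frac{4E_{m,n}}{\sqrt s}+2F_{m,n}.
\end{equation}
For $i\in[m,n-1]$ we have $\kappa(\tau_n-\tau_{i+1})\ge\kappa(s)=s^{-1/2}$. Hence $E_{m,n}/\sqrt s\le F_{m,n}$, and $\|x_n-Tx_n\|\le10W/\sqrt s+6F_{m,n}$.

The argument leading to \eqref{last-step} also applies to $(y_k)$, with no error terms, and gives $\|y_n-Ty_n\|\le10W/\sqrt s$. Since $I-T$ is $2$-Lipschitz, \eqref{shadow} yields $\|x_n-Tx_n\|\le10W/\sqrt s+2E_{m,n}$. The two bounds together are \eqref{main-ineq}. \qed

\subsection{Proof of Theorem~\ref{thm-rates}}

Let $k\in\N$ and $n\ge\Phi(k)$. We distinguish two cases, according to which term attains the minimum in $\Omega^*(2k+1)$.

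If it is the first term, put $m=\chi(k)$ and $P=16M_0^2(k+1)^2$. Then $\tau_n-\tau_m>P$ by Lemma~\ref{lem-hyp}(iv). The numbers \eqref{norm-array} satisfy \eqref{bdry} with $K=2M_0$ and $L=0$. By Lemmas~\ref{lem-double}(i) and~\ref{lem-hyp}(iii),
\[
\|x_n-Tx_n\|\le\frac{2M_0}{\sqrt P}+2E_{m,n}\le\frac1{2(k+1)}+\frac1{2(k+1)}=\frac1{k+1}.
\]

If it is the second term, put
\[
m=\chi(k)+2k+1,\qquad P=\big\lceil400M_0^2w_{2k+1}^2(k+1)^2\big\rceil+1.
\]
Then $P+m=\Omega^*(2k+1)+\chi(k)$, so $\tau_n-\tau_m>P\ge1$. Apply Theorem~\ref{thm-ineq} with $N=M_0$. Since $\Delta=V_m-V_n\le V_{2k+1}-V_\infty$, we get
\[
\|x_n-Tx_n\|\le\frac{10M_0w_{2k+1}}{\sqrt P}+2E_{m,n}\le\frac1{2(k+1)}+\frac1{2(k+1)}=\frac1{k+1}.
\]

Thus $\Phi$ is a rate of $T$-asymptotic regularity. In both cases we also found that $n\ge\Phi(k)$ implies $n>\chi(k)$. Hence, for $n\ge\Psi(k)=\Phi(2k+1)$, \eqref{inexact} and Lemma~\ref{lem-hyp}(iii) give
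\[
\|x_{n+1}-x_n\|\le\|x_n-Tx_n\|+\mu_n\le\frac1{2(k+1)}+\frac1{8(k+1)}\le\frac1{k+1}.
\]
Finally, $V_k-V_\infty\to0$. If $X$ is uniformly convex, it follows that $w_k\to0$, and so $\Omega^*(k)=o(k^2)$. \qed

\subsection{Proof of Theorem~\ref{thm-scales}}

For $j\in\N$, let $n_j=\max\{m:\tau_m\le2^j\}$. For $j\ge1$, put
\[
\theta_j=\frac{V_{n_{j-1}}-V_{n_{j+1}}}N,\qquad c_j=\omega(\theta_j).
\]
The sequence $(V_n)$ is nonnegative and nonincreasing, so $\theta_j\ge0$ and $\sum_j\theta_j\le2V_0/N\le2$. Assertions (i) and (ii) now follow from \eqref{omega-eta}.

Let $j\ge1$ and $2^j<\tau_n\le2^{j+1}$, and take $m=h(n)$. Then
\[
n_{j-1}\le m<n\le n_{j+1},\qquad\tau_n-\tau_m\ge\tau_n/2>1,\qquad\|x_m-z\|\le V_0\le N.
\]
Theorem~\ref{thm-ineq} applies with $\Delta=V_m-V_n\le N\theta_j$. It gives \eqref{scales}, since $10\sqrt2\le15$. \qed

\end{document}
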